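# On the Limits of Moment Selection in the Mixture Confidence Band for the Optimal Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ponomarev and Semenova (2024) obtain a lower confidence band for the optimal welfare by mixing $K$ test policies, which amounts to inverting a quasi-likelihood-ratio test. The standard way to tighten such a band is generalized moment selection: policies with $t$-statistics below $-\kappa$ are dropped from the critical value. We determine how far this can be taken. The answer is an explicit threshold $\kappa^*(K,\gamma)$, where $\gamma$ bounds the factor by which mixing reduces standard errors. Under a Gaussian approximation condition, the tightened band is asymptotically valid if $\kappa-\kappa^*-2\sqrt{2\log K}\to\infty$. If $\kappa\le(1-\varepsilon)\kappa^*$, $\gamma$ is large enough, and $K\to\infty$ with $K^{10}=o(N)$, its coverage tends to zero in a randomized experiment with bounded outcomes and a capacity constraint. With $\gamma$ unrestricted and the usual choice $\kappa=\sqrt{\log N}$, the breakdown occurs at $2\pi\log N$ policies. Dropping the same policies from the statistic as well restores validity once $\kappa$ diverges and exceeds a constant multiple of $\sqrt{\log K}$. That order cannot be lowered.

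**Keywords:** policy learning, optimal welfare, lower confidence band, moment inequalities, moment selection, uniformity

**JEL Numbers:** C12, C14, C54

## 1. Introduction

A decision-maker who wants evidence that targeting a treatment is worthwhile can report a lower confidence band (LCB) for the best attainable welfare. Ponomarev and Semenova (2024), henceforth PS, show that suboptimal policies can help with this task because their welfare may be estimated more precisely. From a list of $K$ test policies they construct three bands. Two invert the maximum statistic, with and without the generalized moment selection (GMS) of Andrews and Soares (2010). The third inverts the quasi-likelihood-ratio (QLR) statistic, and PS show that it searches over all mixtures of the test policies.

The mixture band uses a least-favorable critical value, so poor policies on the list make it longer. The obvious improvement is to apply GMS to it. This can only raise the band, and for fixed $K$ it is justified by standard theory. PS allow the list to grow with the sample size $N$. We ask how long the list can be before the improvement destroys coverage.

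Our first result is an example in which coverage tends to zero. All test policies but one are optimal. The last is inferior by a diverging number of standard errors, and GMS correctly discards it. Its estimation error, however, is negatively correlated with the errors of the others. The best mixture uses it as a hedge, so the statistic benefits from a policy that the critical value ignores.

Our second result shows that the example is asymptotically the worst one. Let $\gamma$ bound the factor by which mixing can reduce standard errors, and let $L(b)=\mathbb E(\zeta-b)_+$ for a standard normal $\zeta$. Suppose a Gaussian approximation holds, $K$ and $\gamma$ diverge, and $K^{10}=o(N)$. Then the smallest safe selection threshold is, to first order,

$$
\kappa^*(K,\gamma)=\Big(\max_{b\ge0}\Big\{K\,L(b)L(-b)-\frac{K^2L(b)^2}{\gamma^2}\Big\}\Big)^{1/2}. \tag{1.1}
$$

Without a bound on $\gamma$ this equals $\sqrt{K/(2\pi)}$. For the maximum statistic, thresholds of order $\sqrt{\log K}$ are known to suffice. The proof rests on a sharp inequality between the mean Lagrange multiplier and the mean slack of a constraint in a Gaussian projection.

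Our third result is a remedy. If the discarded policies are removed from the statistic too, a diverging threshold of order $\sqrt{\log K}$ is enough under the same approximation condition, whatever the covariance matrix. One may even report the larger of the resulting band and the band of PS, with no adjustment of the level.

**Related Literature.** Andrews and Soares (2010) prove uniform validity of GMS for a fixed number of inequalities. Andrews and Barwick (2012) recommend a version of the QLR test with $t$-test selection. Menzel (2009) lets the number of inequalities grow. Selection and two-step methods for maximum statistics with many inequalities are developed by Chernozhukov, Lee, and Rosen (2013), Chernozhukov, Chetverikov, and Kato (2019), and Bai, Santos, and Shaikh (2022). Armstrong (2015) shows that non-binding inequalities can affect limit distributions in conditional moment models. We know of no earlier sharp growth condition for the QLR test with GMS.

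Other ways to handle slack inequalities include recentering (Romano, Shaikh, and Wolf, 2014), conditioning on the active constraints (Cox and Shi, 2023), and randomization under symmetry (Koning and Bekker, 2019). Our negative result does not concern these methods, or any of the three bands that PS propose.

The mean of a Gaussian projection onto a cone appears in Wei, Wainwright, and Guntuboyina (2019), and extreme values of its norm are studied in arXiv:2612.27645. Our bound is in terms of the number of constraints and $\gamma$. It is derived from two classical tools, Gaussian isoperimetry and the Prékopa–Leindler inequality. The remedy uses the majorizing measure theorem of Talagrand (1987).

Section 2 defines the bands. Section 3 gives the example, Section 4 the matching coverage guarantee, and Section 5 the remedy. Section 6 concludes. Proofs are in Appendices A and B.

## 2. Setup

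### 2.1 Policy Learning Problem

We observe $N$ independent copies of $(D,Y,X)$, where $Y=Y(D)$ and the binary treatment $D$ is independent of $(Y(0),Y(1))$ given $X$. A policy $G$ treats those with $X\in G$ and has welfare

$$
W_G=\mathbb E\big[Y(1)\mathbf 1\{X\in G\}+Y(0)\mathbf 1\{X\notin G\}\big].
$$

The target is $\theta_0=\max_{G\in\mathcal G}W_G$ for a class $\mathcal G$ of feasible policies.

Fix $\alpha\in(0,1/2)$ and test policies $G_1,\dots,G_K\in\mathcal G$, with $K\ge2$ and $\mathcal J=\{1,\dots,K\}$. Let $\widehat W$ estimate $W=(W_{G_j})_{j\in\mathcal J}$, and let $\widehat\Sigma$ estimate its asymptotic covariance matrix $\Sigma$. The diagonal entries are $\widehat\sigma_j^2$ and $\sigma_j^2$. Everything except $\alpha$ may depend on $N$, including the data-generating process (DGP). A band is *valid* along a sequence of DGPs if $\liminf_N P(\widehat{LCB}\le\theta_0)\ge1-\alpha$.

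**Assumption 2.1 (Gaussian approximation).** The matrix $\Sigma$ is positive definite. Possibly on an enlarged probability space, there is $g\sim\mathcal N(0,I_K)$ such that

$$
\sqrt K\,\big\|\Sigma^{-1/2}\sqrt N(\widehat W-W)-g\big\|\to_p0,
\qquad
K\,\big\|\Sigma^{-1/2}\widehat\Sigma\,\Sigma^{-1/2}-I_K\big\|\to_p0 .
$$

Here $\|\cdot\|$ is the Euclidean or operator norm. Suppose $\widehat W$ and $\widehat\Sigma$ are the sample mean and covariance of a score vector $\psi$ with mean $W$ and covariance $\Sigma$. Then the assumption holds if $\|\Sigma^{-1/2}(\psi-W)\|\le B$ and $B^2K^7=o(N)$ (Lemma A.1).

### 2.2 Lower Confidence Bands

For $I\subseteq\mathcal J$, define

$$
Q_I(x)=\min_{t\le0}\,(x_I-t)'\widehat\Sigma_{II}^{-1}(x_I-t)
=\max_{\lambda\in\mathbf R_+^I}\big\{2\lambda'x_I-\lambda'\widehat\Sigma_{II}\lambda\big\},
$$

with $Q_\varnothing=0$. The QLR statistic based on $I$ is $T_I(\theta)=Q_I(\sqrt N(\widehat W-\theta\mathbf 1))$. Let $\widehat c(I)$ be the $(1-\alpha)$ quantile of $Q_I(x)$ under $x\sim\mathcal N(0,\widehat\Sigma)$. Both increase with $I$, and $T_I$ decreases in $\theta$.

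With $\Lambda$ the probability simplex, Proposition 5 of PS gives the mixture band

$$
\widehat{LCB}_{\rm mix}=\inf\{\theta:T_{\mathcal J}(\theta)\le\widehat c(\mathcal J)\}
=\max_{\lambda\in\Lambda}\Big\{\lambda'\widehat W-\sqrt{\widehat c(\mathcal J)\,\lambda'\widehat\Sigma\lambda/N}\Big\}. \tag{2.1}
$$

Given $\kappa>0$, GMS retains the policies in

$$
I(\theta)=\{j:t_j(\theta)>-\kappa\},\qquad t_j(\theta)=\sqrt N(\widehat W_j-\theta)/\widehat\sigma_j .
$$

As PS do for the maximum statistic, we report the lowest value that is not rejected:

$$
\widehat{LCB}_{\rm GMS}=\inf\{\theta:T_{\mathcal J}(\theta)\le\widehat c(I(\theta))\}\ \ge\ \widehat{LCB}_{\rm mix}. \tag{2.2}
$$

### 2.3 The Critical Threshold

We measure the precision gain from mixing by

$$
\gamma(\Sigma)=\max_{\lambda\in\Lambda}\frac{\sum_j\lambda_j\sigma_j}{\sqrt{\lambda'\Sigma\lambda}},
$$

the maximal diversification ratio of Choueifaty and Coignard (2008). It equals $\sqrt K$ for uncorrelated estimators.

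Outcome noise limits this gain. Let $\Sigma$ be the covariance of the doubly robust scores, let $\pi$ be the propensity score, and suppose $\mathrm{Var}(Y(d)\mid X)\ge\underline\sigma^2$. A mixture that treats with probability $e(X)$ has variance at least $\underline\sigma^2\,\mathbb E[e^2/\pi+(1-e)^2/(1-\pi)]\ge\underline\sigma^2$. Hence

$$
\gamma(\Sigma)\le\max_j\sigma_j/\underline\sigma. \tag{2.3}
$$

We consider DGPs with $\gamma(\Sigma)\le\gamma$ for some $\gamma\in[1,\infty]$, and write $\kappa^*=\kappa^*(K,\gamma)$ for (1.1). It increases in $\gamma$ and never exceeds $\sqrt{K/(2\pi)}$. By Lemma A.4,

$$
\kappa^*\sim
\begin{cases}
\sqrt{K/(2\pi)}, & \text{if } K/\gamma^2\to0,\\[1mm]
\gamma\sqrt{\tfrac12\log(K/\gamma^2)}, & \text{if } K/\gamma^2\to\infty .
\end{cases} \tag{2.4}
$$

## 3. Failure of Coverage

### 3.1 The Data Generating Process

Put $n=K-1$. The parameters are $\sigma>0$, $p\in(0,1)$, and an integer $k\in[1,n]$ with the same parity as $n$. The covariates are $X=(X_1,\dots,X_K,U)$. The variable $X_K$ is a uniform random sign. Given $X_K$, the vector $(X_1,\dots,X_n)$ is uniform on the sign vectors satisfying

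$$
X_1+\dots+X_n=-kX_K .
$$

Independently of these and of each other, $U$ is uniform on $[0,1]$, $D$ is Bernoulli$(1/2)$, and $\epsilon$ is a uniform random sign. The potential outcomes are $Y(d)=2d-1+\sigma\epsilon$.

At most half of the population can be treated, so $\mathcal G=\{G:P(X\in G)\le1/2\}$. Since $W_G=2P(X\in G)-1$, we have $\theta_0=0$. The test policies are

$$
G_j=\{X_j=1\}\quad(j\le n),\qquad G_K=\{X_K=1,\ U>p\}.
$$

The first $n$ are optimal, and $W_{G_K}=-p$. With $\chi_G=2\cdot\mathbf 1\{X\in G\}-1$, the doubly robust score at the true nuisance functions is

$$
\psi_G=\chi_G+\sigma\epsilon\{1+(2D-1)\chi_G\}. \tag{3.1}
$$

We take $\widehat W$ and $\widehat\Sigma$ to be the sample mean and covariance of these scores.

### 3.2 Zero Asymptotic Coverage

**Proposition 1 (Failure below the threshold).** *For each $\varepsilon\in(0,1)$ there is $\gamma_0<\infty$ with the following property. Suppose $K\to\infty$, $K^{10}=o(N)$, $\gamma\in[\gamma_0,\infty]$, and*

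$$
\kappa\le(1-\varepsilon)\,\kappa^*(K,\gamma).
$$

*Then the parameters in Section 3.1 can be chosen so that Assumption 2.1 holds, $\gamma(\Sigma)\le\gamma$, and*

$$
P\big(\widehat{LCB}_{\rm GMS}\le\theta_0\big)\to0 .
$$

*If $\gamma$ is fixed and finite, the noise level $\sigma$ can be held fixed.*

For intuition, take $k\approx\sqrt n$ and negligible noise. The $t$-statistics $Z_1,\dots,Z_n$ of the optimal policies are then nearly independent, and each has correlation about $-n^{-1/2}$ with that of $G_K$. Without $G_K$, the QLR statistic gives policy $j$ the weight $(Z_j)_+$. These weights average $1/\sqrt{2\pi}$, so the covariance between the weighted combination and $G_K$ is about $-\sqrt{n/(2\pi)}$. Adding $G_K$ therefore raises the statistic whenever its welfare shortfall is below $\sqrt{n/(2\pi)}$ standard errors. GMS removes it from the critical value once the shortfall exceeds $\kappa$.

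**Remark 1 (Perfect selection does not help).** The proof shows that $T_{\mathcal J}(\theta_0)>\widehat c(\{1,\dots,n\})$ with probability tending to one. A researcher who knew exactly which inequalities bind would fail in the same way. Simulation studies of size commonly make each inequality either binding or infinitely slack (see Tabri and Walker, 2020, Section 4.1). Such designs exclude this mechanism. ∎

**Remark 2 (Thresholds designed for the maximum statistic).** Fix any $C$ and let $\kappa=C\sqrt{\log K}$. By (2.4), Proposition 1 applies with a sufficiently large fixed $\gamma$. Coverage then tends to zero with bounded outcomes, a constant propensity score, conditional variances bounded away from zero, and a constant treatment effect. ∎

## 4. Coverage above the Threshold

A slack inequality changes the QLR statistic only if it is violated by the estimator that imposes the other inequalities. We therefore need to bound the bias of that constrained estimator.

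**Proposition 2 (Bias of a Gaussian projection).** *Let $u_1,\dots,u_K\in\mathbf R^K$ be linearly independent unit vectors whose convex hull is at distance at least $1/\gamma$ from the origin. For $S\subseteq\mathcal J$ and numbers $s_j\ge0$, let $\Pi$ be the projection onto $\{z:u_j'z\le s_j,\ j\in S\}$. If $g\sim\mathcal N(0,I_K)$, then*

$$
\|\mathbb E\,\Pi g\|^2\le\frac{|S|}{2\pi}
\qquad\text{and}\qquad
\max_{j\in\mathcal J}\,u_j'\,\mathbb E\,\Pi g\le\kappa^*(K,\gamma).
$$

The first bound is attained by an orthant. Combining the second with Gaussian concentration gives a coverage guarantee.

**Proposition 3 (Validity above the threshold).** *Suppose Assumption 2.1 holds.*

1. *If $\gamma(\Sigma)\le\gamma$ and $\kappa-\kappa^*(K,\gamma)-2\sqrt{2\log K}\to\infty$, then $\widehat{LCB}_{\rm GMS}$ is valid.*
2. *Suppose all measurable policies are feasible, $\Sigma$ is the covariance of the doubly robust scores, and $K\log K=o(N)$. Suppose also that, uniformly in $N$, the outcomes are bounded, the propensity score is bounded away from zero and one, and the conditional variances are bounded away from zero. Then $\kappa-2\sqrt{2\log K}\to\infty$ is sufficient for validity.*

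Part 2 explains why the example uses a restricted class. Under these regularity conditions, policies close to the unrestricted optimum cannot be appreciably negatively correlated, so they cannot hedge one another.

**Corollary 1 (Sharp threshold).** *Let $K\to\infty$ with $K^{10}=o(N)$, and let $\gamma\to\infty$ or $\gamma=\infty$. Consider all sequences of policy learning problems that satisfy Assumption 2.1 and $\gamma(\Sigma)\le\gamma$.*

1. *If $\liminf\kappa/\kappa^*>1$, then $\widehat{LCB}_{\rm GMS}$ is valid along every such sequence.*
2. *If $\limsup\kappa/\kappa^*<1$, then its coverage tends to zero along one of them.*

*For $\gamma=\infty$ and $\kappa=\sqrt{\log N}$, the two cases are $\limsup K/\log N<2\pi$ and $\liminf K/\log N>2\pi$.*

**Remark 3 (Fixed $\gamma$).** For fixed $\gamma$, the two propositions place the first-order threshold between $(1-\varepsilon_\gamma)\gamma\sqrt{(\log K)/2}$ and $(\gamma+4)\sqrt{(\log K)/2}$, where $\varepsilon_\gamma\to0$ as $\gamma\to\infty$. With $\kappa=\sqrt{\log N}$ and large $\gamma$, the admissible number of policies is thus a power of $N$ with exponent approximately $2/\gamma^2$. We do not determine the exact constant at fixed $\gamma$. ∎

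## 5. A Robust Selection Procedure

In the example, the statistic uses a policy that the critical value omits. This suggests deleting the discarded policies from both:

$$
\widehat{LCB}_{\rm del}=\inf\{\theta:T_{I(\theta)}(\theta)\le\widehat c(I(\theta))\}.
$$

The set $I(\theta)$ takes at most $K+1$ values. On each interval where it is constant and nonempty, the test is inverted by formula (2.1) restricted to the retained policies.

Validity is not automatic. Policies about $\kappa$ standard errors below the optimum are retained or discarded according to their estimation errors, and Section 3 shows that they can have a large effect on the statistic.

**Proposition 4 (Deletion from both sides).** *There is an absolute constant $C_0$ such that the following hold.*

1. *Under Assumption 2.1, if $\kappa\to\infty$ and $\kappa\ge C_0\sqrt{\log K}$, then $\max\{\widehat{LCB}_{\rm mix},\widehat{LCB}_{\rm del}\}$ is valid.*
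2. *If $K\to\infty$, $K^{10}=o(N)$, and $\kappa\le(1-\varepsilon)\sqrt{\log K}$ for some $\varepsilon\in(0,1)$, then the coverage of $\widehat{LCB}_{\rm del}$ tends to zero along a sequence of DGPs satisfying Assumption 2.1.*

Part 1 places no restriction on $\gamma(\Sigma)$, and the band it justifies is never below that of PS. The idea is that a hedge enters the statistic at the cost of its welfare shortfall, but enters the critical value for free. This cost covers the overfitting from selection, simultaneously for all sets of hedges.

**Remark 4 (Other moment inequality models).** The proofs of Proposition 3(1) and Proposition 4(1) use only Assumption 2.1 and the inequalities $W_j\le\theta_0$. They therefore establish size control for the corresponding QLR tests in any moment inequality model satisfying that assumption. ∎

## 6. Conclusion

Standard moment selection can tighten the mixture band only up to an explicit limit. With unrestricted covariances and the usual tuning, that limit is $2\pi\log N$ test policies. The obstacle is that a clearly inferior policy may still be a useful hedge. Deleting such policies from the statistic as well lowers the required threshold from order $\sqrt K$ to order $\sqrt{\log K}$. These results are asymptotic and concern Gaussian critical values. The exact threshold at fixed $\gamma$ and the best constant in Proposition 4 remain open.

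## References

Andrews, D. W. K. and P. J. Barwick (2012). Inference for parameters defined by moment inequalities: A recommended moment selection procedure. *Econometrica* 80, 2805–2826.

Andrews, D. W. K. and G. Soares (2010). Inference for parameters defined by moment inequalities using generalized moment selection. *Econometrica* 78, 119–157.

Armstrong, T. B. (2015). Asymptotically exact inference in conditional moment inequality models. *Journal of Econometrics* 186, 51–65.

Bai, Y., A. Santos, and A. M. Shaikh (2022). A two-step method for testing many moment inequalities. *Journal of Business & Economic Statistics* 40, 1070–1080.

Chernozhukov, V., D. Chetverikov, and K. Kato (2019). Inference on causal and structural parameters using many moment inequalities. *Review of Economic Studies* 86, 1867–1900.

Chernozhukov, V., S. Lee, and A. Rosen (2013). Intersection bounds: Estimation and inference. *Econometrica* 81, 667–737.

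Choueifaty, Y. and Y. Coignard (2008). Toward maximum diversification. *Journal of Portfolio Management* 35(1), 40–51.

Cox, G. and X. Shi (2023). Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. *Review of Economic Studies* 90, 201–228.

*Extremal properties of circular cones* (2026). arXiv:2612.27645.

Koning, N. and P. Bekker (2019). Exact testing of many moment inequalities against multiple violations. arXiv:1904.12775.

Kudô, A. (1963). A multivariate analogue of the one-sided test. *Biometrika* 50, 403–418.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Menzel, K. (2009). Estimation and inference with many moment inequalities. Working paper, MIT.

Pollard, D. (2002). *A User's Guide to Measure Theoretic Probability*. Cambridge University Press.

Ponomarev, K. and V. Semenova (2024). On the lower confidence band for the optimal welfare in policy learning. arXiv:2410.07443, version of September 2025.

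Romano, J. P., A. M. Shaikh, and M. Wolf (2014). A practical two-step method for testing moment inequalities. *Econometrica* 82, 1979–2002.

Tabri, R. V. and C. D. Walker (2020). Inference for moment inequalities: A constrained moment selection procedure. arXiv:2008.09021.

Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Mathematica* 159, 99–149.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wei, Y., M. J. Wainwright, and A. Guntuboyina (2019). The geometry of hypothesis testing over convex cones: Generalized likelihood ratio tests and minimax radii. *Annals of Statistics* 47, 994–1024.

## Appendix A. Proofs for Sections 2–4

### A.1 Auxiliary statements

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. "With high probability" means with probability tending to one. We use the following published results. The first three can be found in Ledoux (2001).

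- **Isoperimetry.** If a Borel set has standard Gaussian measure at least $\Phi(x)$, its open $t$-neighborhood has measure at least $\Phi(x+t)$.
- **Concentration.** If $f$ is 1-Lipschitz, then $P(f(g)-\mathbb Ef(g)>t)\le e^{-t^2/2}$ for $t\ge0$.
- **Prékopa–Leindler.** If nonnegative measurable functions on $\mathbf R$ satisfy $f_1(x)f_2(y)\le f_3(\frac{x+y}2)^2$ for all $x,y$, then $\int f_1\int f_2\le(\int f_3)^2$.
- **Yurinskii's coupling** (Pollard, 2002, Chapter 10, Theorem 10). Let $V_i$ be independent centered $K$-vectors, let $t>0$, and put $\beta=Kt^{-3}\sum_i\mathbb E\|V_i\|^3$. There is a centered Gaussian vector with the covariance of $\sum_iV_i$ whose distance from $\sum_iV_i$ exceeds $3t$ with probability at most $C\beta(1+|\log\beta|/K)$, where $C$ is absolute.

**Lemma A.1 (Primitive conditions).** *Assumption 2.1 holds for the sample mean and covariance of a score satisfying $\|\Sigma^{-1/2}(\psi-W)\|\le B$ with $B^2K^7=o(N)$.*

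*Proof.* Let $V_i=\Sigma^{-1/2}(\psi_i-W)$, so that $\mathbb E\|V_i\|^2=K$. Apply the coupling to $V_i/\sqrt N$ with $t=e_N/\sqrt K$. Then $\beta\le BK^{7/2}/(e_N^3\sqrt N)$, which tends to zero if $e_N\to0$ slowly enough. This gives the first condition.

The expected squared Frobenius norm of $N^{-1}\sum_iV_iV_i'-I_K$ is at most $B^2K/N$, and $\mathbb E\|N^{-1}\sum_iV_i\|^2=K/N$. This gives the second. ∎

**Notation.** Define

$$
\tilde g=\Sigma^{-1/2}\sqrt N(\widehat W-W),\qquad s_j(\theta)=\sqrt N(\theta-W_j)/\sigma_j,\qquad s_j=s_j(\theta_0)\ge0 .
$$

Let $u_j$ be the $j$th column of $\Sigma^{1/2}$ divided by $\sigma_j$. These are linearly independent unit vectors, and their convex hull is at distance $1/\gamma(\Sigma)$ from the origin. Put

$$
\mathcal C_I(\theta)=\{z:u_j'z\le s_j(\theta),\ j\in I\},\qquad
\mathcal K_I=\{z:u_j'z\le0,\ j\in I\},\qquad
d_I(z)=\operatorname{dist}(z,\mathcal K_I).
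$$

Let $q_\beta(I)$ be the $(1-\beta)$ quantile of $d_I^2(g)$. Quadratic programming duality gives

$$
\operatorname{dist}^2(z,\mathcal C_I(\theta))=\max_{\lambda\in\mathbf R_+^I}\Big\{2\sum_{j\in I}\lambda_j\big(u_j'z-s_j(\theta)\big)-\Big\|\sum_{j\in I}\lambda_ju_j\Big\|^2\Big\}. \tag{A.1}
$$

At the maximizer, $\sum_j\lambda_ju_j$ is the difference between $z$ and its projection.

**Lemma A.2 (Reduction to the Gaussian problem).** *Under Assumption 2.1, there is $e_N\to0$ such that, with high probability, the following hold for all $I$, $j$, and $\theta$:*

1. $|T_I(\theta_0)-\operatorname{dist}^2(g,\mathcal C_I(\theta_0))|\le e_N$, *and* $\sqrt{T_I(\theta)}\ge(1-e_N)\operatorname{dist}(g,\mathcal C_I(\theta))-e_N$.
2. $q_{\alpha+e_N}(I)-e_N\le\widehat c(I)\le q_{\alpha-e_N}(I)+e_N$.
3. $t_j(\theta)=\rho_j\,(u_j'\tilde g-s_j(\theta))$, *where* $|\rho_j-1|\le e_N/K$ *and* $\|\tilde g-g\|\le e_N$.

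*Proof.* Let $M=\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}$ and $\delta=\|M-I_K\|=o_p(1/K)$. Then $(1-\delta)\Sigma\preceq\widehat\Sigma\preceq(1+\delta)\Sigma$. This gives part 3 with $\rho_j=\sigma_j/\widehat\sigma_j$.

By (A.1), $T_I(\theta)$ lies between the two numbers $\operatorname{dist}^2(\tilde g,\mathcal C_I(\theta))/(1\pm\delta)$. Distance to a set is 1-Lipschitz, which gives the second claim of part 1. Since $0\in\mathcal C_I(\theta_0)$, the error in the first claim is at most

$$
2\delta\|\tilde g\|^2+\|\tilde g-g\|\,(\|\tilde g\|+\|g\|)=o_p(1)
$$

on the event $\delta\le1/2$.

For part 2, write the simulated vector as $\Sigma^{1/2}M^{1/2}g^*$, with $g^*$ an independent standard normal vector. The same bound shows that the simulated statistic differs from $d_I^2(g^*)$ by at most $C\delta\|g^*\|^2$, for every $I$. Its conditional mean is $C\delta K=o_p(1)$. Markov's inequality gives the claim. ∎

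The lemma uses only the two limits in Assumption 2.1. It does not require $\Sigma$ to be the exact covariance of the scores.

**Lemma A.3 (Anti-concentration).** *If nonnegative $e_N,e_N'$ tend to zero, then $P(d_I^2(g)>q_{\alpha+e_N}(I)-e_N')\le\alpha+o(1)$, uniformly over nonempty $I$.*

*Proof.* For $j\in I$ we have $d_I(g)\ge(u_j'g)_+$. As $\alpha<1/2$, the quantile is bounded away from zero. The law of $d_I^2(g)$ is a mixture of chi-squared laws and an atom at zero (Kudô, 1963). On any half-line $[c,\infty)$ with $c>0$, chi-squared densities are bounded uniformly in the degrees of freedom. ∎

The function $L$ decreases from $L(0)=1/\sqrt{2\pi}$ to zero on $[0,\infty)$, and $L(-b)=L(b)+b$. Define $F$ on $[0,\infty)$ by

$$
F(0)=0,\qquad F(L(b))=L(b)L(-b)\ \ (b\ge0),\qquad F(x)=\frac1{2\pi}\ \ (x\ge L(0)).
$$

Then $\kappa^{*2}=\max_{x\ge0}\{KF(x)-K^2x^2/\gamma^2\}$. Let $x^*=L(b^*)$ be a maximizer in $(0,L(0)]$, and put $\Gamma=\min(\gamma,\sqrt K)$.

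**Lemma A.4 (The threshold function).**

1. *$F$ is concave and nondecreasing.*
2. *The relations (2.4) hold.*
3. *$Kx^*/\gamma^2\le L(-b^*)/2$, and $L(-b^*)/(Kx^*)\le C/\Gamma^2$ for an absolute constant $C$.*

*Proof.* **Part 1.** The mean residual life $\mu(b)=L(b)/\bar\Phi(b)$ is decreasing, by log-concavity of $\phi$, and $\mu(0)=2L(0)$. Differentiation gives

$$
F'(L(b))=L(-b)-\mu(b)\Phi(b). \tag{A.2}
$$

The right side vanishes at $b=0$. For $b\ge0$ its derivative is $\Phi-\mu'\Phi-\mu\phi\ge\frac12-\frac1\pi>0$. Hence $F'$ is nonnegative and nonincreasing.

**Part 2.** Part 1 and the choice $b=0$ give $\frac K{2\pi}(1-K/\gamma^2)\le\kappa^{*2}\le\frac K{2\pi}$. This is the first relation.

For the second, let $t=K/\gamma^2\to\infty$. The function $\beta(x)=F(x)/x$ is decreasing, and $\beta(x)\sim\sqrt{2\log(1/x)}$ as $x\to0$. Substituting $y=tx$ gives

$$
\kappa^{*2}/\gamma^2=\max_{y>0}\{y\beta(y/t)-y^2\}.
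$$

The objective is at most $\beta(1/t)^2/4$ for $y\ge1$, and at most $tF(1/t)=\beta(1/t)$ for $y\le1$. At $y=\beta(1/t)/2$ it is asymptotic to $\beta(1/t)^2/4\sim\frac12\log t$.

**Part 3.** The first-order condition is $2Kx^*/\gamma^2=F'(x^*)$. By (A.2),

$$
L(-b^*)-2L(0)\le2Kx^*/\gamma^2\le L(-b^*).
$$

The right inequality is the first claim. If $L(-b^*)\ge4L(0)$, the left inequality gives $L(-b^*)/(Kx^*)\le4/\gamma^2$. Otherwise $b^*<2$, and the ratio is at most $4L(0)/(KL(2))$. ∎

### A.2 Proof of Proposition 1

Put $\eta=\varepsilon/7$. Throughout, $\gamma_0$ is large depending only on $\eta$, and $N$ is large. Steps 1 and 2 choose the DGP and verify the assumptions. Step 3 shows that the hedge is used. Steps 4 and 5 show that every $\theta\le\theta_0$ is rejected.

**Step 1 (Parameters).** Define $A$, $b$, $a$, $\omega$, and $H$ by

$$
A=(1-\eta)Kx^*=nL(b),\qquad a=\max\{1/\gamma,1/K\},\qquad \omega^2=\frac{L(-b)}A,\qquad H=A\sqrt{\omega^2-a^2}.
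$$

Since $L(b)\le(1-\eta/2)x^*$, we have $b\ge b^*$ and $b\ge b_0$ for some $b_0=b_0(\eta)>0$.

We have $a^2\le\omega^2/2$. For $a=1/\gamma$ this follows from Lemma A.4(3), and for $a=1/K$ from $\omega^2\ge1/n$. Also $A^2\omega^2=nF(L(b))\le KF(x^*)$. Using Lemma A.4(3) again,

$$
\tfrac12A^2\omega^2\le H^2\le A^2\omega^2\le K,\qquad aA\le H,\qquad \omega\le C_1/\Gamma, \tag{A.3}
$$

with $C_1$ absolute. In particular, $a$ and $\omega$ can be made as small as needed by the choice of $\gamma_0$.

Since $a^2\le\gamma^{-2}+K^{-2}$, we have $H^2=AL(-b)-a^2A^2\ge(1-\eta)(\kappa^{*2}-1)$. Monotonicity in $\gamma$ and (2.4) then give

$$
H\ge(1-\eta)\kappa^*\ge\tfrac12\gamma_0\sqrt{\log K},\qquad \kappa\le(1-6\eta)H. \tag{A.4}
$$

Thus $H\to\infty$ and $A\ge H/\omega\to\infty$.

Let $k$ be the largest integer not exceeding $nH/A$ that has the parity of $n$, and put $h=k/n$. Because $nH/A=H/L(b)\to\infty$, we have $h=(1-o(1))H/A\le\omega$. Finally, set

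$$
\sigma^2=\frac{a^2}{1-2a^2},\qquad v^2=1+2\sigma^2,\qquad s=(1-4\eta)H,\qquad p=\frac{vs}{\sqrt N}.
$$

**Step 2 (Covariance).** By (3.1),

$$
\mathrm{Cov}(\psi_G,\psi_{G'})=\mathrm{Cov}(\chi_G,\chi_{G'})+\sigma^2\big(1+\mathbb E\chi_G\chi_{G'}\big).
$$

Hence $\sigma_j\le v$, and (2.3) gives $\gamma(\Sigma)\le v/\sigma=1/a\le\gamma$.

If $p$ were zero, the covariance would be $\Sigma_0=v^2\Omega$, where $\Omega_{ij}=(1-a^2)\mathbb EX_iX_j+a^2$. To bound its smallest eigenvalue, write $y=(\bar y\mathbf 1_n+y^\perp,\,y_K)$ with $\mathbf 1_n'y^\perp=0$. Put $y_-=y_K-k\bar y$ and $y_+=y_K+n\bar y$. Since $\mathbb EX_1X_2\le h^2$,

$$
y'\Omega y\ge(1-a^2)\big\{y_-^2+(1-h^2)\|y^\perp\|^2\big\}+a^2y_+^2 .
$$

Moreover $y_K^2+n\bar y^2\le2(y_-^2+y_+^2)$. For $a,h\le1/2$ it follows that $\Omega\succeq(a^2/2)I_K\succeq I_K/(2K^2)$.

The matrices $\Sigma$ and $\Sigma_0$ differ only in the last row and column, by $O(p)$ per entry. So $M_0=\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$ satisfies

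$$
\|M_0-I_K\|=O(pK^{5/2})=O(K^3/\sqrt N)=o(1/K).
$$

The scores are bounded, so Lemma A.1 applies with $B=O(K^{3/2})$. Thus Assumption 2.1 holds.

Write $\Sigma_0^{-1/2}\Sigma^{1/2}=M_0^{1/2}O$ with $O$ orthogonal. The bound on $M_0-I_K$ shows that the assumption also holds with $(\Sigma_0,Og)$ in place of $(\Sigma,g)$. From now on, the notation of Section A.1 refers to this pair. Thus $u_i'u_j=\Omega_{ij}$, $s_K=s$, and $s_j=0$ for $j\in S=\{1,\dots,n\}$.

Let $r$ be the common correlation within $S$, and let $-\varrho=\Omega_{jK}$ for $j\in S$. The vector $\bar u=n^{-1}\sum_{j\in S}u_j$ satisfies

$$
\|\bar u\|^2=r+\frac{1-r}n=a^2+(1-a^2)h^2\in\big[(1-a^2-o(1))\,\omega^2,\ \omega^2\big].
$$

We have $n\omega^2=1+b/L(b)$ and $b\ge b_0$. Solving for $r$ gives, for large $\gamma_0$,

$$
\frac b{2A}\le r\le\frac n{n-1}\,\frac bA,\qquad r\le\omega^2. \tag{A.5}
$$

Since $\varrho=(1-a^2)h-a^2$, (A.3) gives

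$$
\varrho A\ge(1-a^2-a-o(1))H\ge(1-\eta)H. \tag{A.6}
$$

**Step 3 (The hedge is used).** Put $Z_j=u_j'g$ and $\nu=\sqrt{1-r}$. For $j\in S$ we may write $Z_j=\sqrt r\,\zeta_0+\nu\zeta_j$, with independent standard normal $\zeta_0,\dots,\zeta_n$. By (A.1),

$$
d_S^2(g)=\max_{\lambda\ge0}\Big\{2\sum_{j\in S}\lambda_jZ_j-r\Big(\sum_{j\in S}\lambda_j\Big)^2-\nu^2\|\lambda\|^2\Big\}. \tag{A.7}
$$

The maximizer satisfies $\nu^2\lambda_j=(Z_j-r\ell)_+$, where $\ell=\sum_{j\in S}\lambda_j$.

We have $\mathbb E(\zeta-b)_+^2=2\int_b^\infty\mu\bar\Phi\le2L(b)$. Chebyshev's inequality and $A\to\infty$ therefore give

$$
\sum_{j\in S}(\zeta_j-b)_+=(1+o_p(1))A .
$$

By (A.5), $\sqrt r\,\zeta_0=o_p(b)$ and $\nu\ge1-\eta/2$. So, with high probability, the inequality $\ell<(1-\eta)A$ would imply $r\ell-\sqrt r\,\zeta_0\le\nu b$. That would give $\ell\ge\sum_j(\zeta_j-b)_+>(1-\eta)A$, a contradiction. Hence $\ell\ge(1-\eta)A$ with high probability.

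Let $\Pi$ be the projection onto $\mathcal K_S$. By (A.6), with high probability,

$$
u_K'\Pi g=Z_K+\varrho\ell\ge(1-3\eta)H=s+\eta H .
$$

Any $z\in\mathcal C_{\mathcal J}(\theta_0)$ lies in $\mathcal K_S$ and satisfies $u_K'z\le s$. Therefore $\|g-z\|^2\ge\|g-\Pi g\|^2+\|\Pi g-z\|^2$ and $\|\Pi g-z\|\ge\eta H$. We conclude that

$$
\operatorname{dist}^2(g,\mathcal C_{\mathcal J}(\theta_0))\ge d_S^2(g)+\eta^2H^2. \tag{A.8}
$$

**Step 4 (The statistic exceeds $\widehat c(S)$).** In (A.7), write $Z_j=(\sqrt r\zeta_0+\nu b)+\nu(\zeta_j-b)$ and maximize the two resulting quadratics separately. This yields

$$
d_S^2(g)\le\big(|\zeta_0|+b/\sqrt r\big)^2+\sum_{j\in S}(\zeta_j-b)_+^2 .
$$

By (A.5), the mean of the right side is $O(1+bA+A)$. This is $O(H^2)$, because $AL(-b)\le2H^2$ and $L(-b)\ge\max\{b,L(0)\}$.

By concentration, $d_S(g)=\mathbb Ed_S(g)+O_p(1)$ and $\sqrt{q_{\alpha/2}(S)}=\mathbb Ed_S(g)+O(1)$. Hence $q_{\alpha/2}(S)-d_S^2(g)=O_p(H)$. With (A.8) and Lemma A.2, this gives

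$$
T_{\mathcal J}(\theta_0)>\widehat c(S)\quad\text{with high probability.} \tag{A.9}
$$

**Step 5 (All lower values are rejected).** Write $\theta=\theta_0-v\tau/\sqrt N$ with $\tau\ge0$.

If $\tau\le\eta H$, then $t_K(\theta)\le-(1-5\eta)H+O_p(1)$, uniformly in $\tau$. By (A.4), $I(\theta)\subseteq S$ for all such $\theta$ with high probability. They are all rejected, by (A.9) and monotonicity.

If $\tau\ge\eta H$, every $z\in\mathcal C_{\mathcal J}(\theta)$ satisfies $\bar u'z\le-\eta H$. For $\gamma_0\ge8C_1/\eta$, (A.3) and (A.4) give

$$
\operatorname{dist}(g,\mathcal C_{\mathcal J}(\theta))\ge\frac{\bar u'g+\eta H}{\|\bar u\|}\ge4\Gamma\sqrt{\log K}-O_p(1).
$$

On the other hand, $d_{\mathcal J}(g)\le\min\{\|g\|,\ a^{-1}\max_j(Z_j)_+\}$. So $\sqrt{q_{\alpha/2}(\mathcal J)}\le2\Gamma\sqrt{\log K}$. By Lemma A.2, all these $\theta$ are rejected even at the critical value $\widehat c(\mathcal J)$.

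Finally, $I(\theta)$ is constant on a right neighborhood of $\theta_0$, and each $T_I$ is continuous. Rejection thus extends slightly above $\theta_0$, and $\widehat{LCB}_{\rm GMS}>\theta_0$ with high probability. ∎

### A.3 Proof of Proposition 2

**Lemma A.5 (Multiplier and slack).** *Let $f,\xi:\mathbf R^K\to[0,\infty)$ be Lipschitz, with $\xi$ 1-Lipschitz. Suppose*

$$
f(z)\,\xi(\tilde z)\le\tfrac14\|z-\tilde z\|^2\quad\text{for all }z,\tilde z. \tag{A.10}
$$

*Then $\mathbb Ef(g)\cdot\mathbb E\xi(g)\le F(\mathbb Ef(g))$. Equality holds for $f=(z_1-b)_+$ and $\xi=(b-z_1)_+$ with $b\ge0$.*

*Proof.* **Step 1 (Rearrangement).** Let $f^*(x)$ and $\xi^*(x)$ be the lower $\Phi(x)$-quantiles of $f(g)$ and $\xi(g)$. Then $f^*(\zeta)$ and $\xi^*(\zeta)$ have the laws of $f(g)$ and $\xi(g)$. Isoperimetry applied to $\{\xi\le\xi^*(y)\}$ gives $\xi^*(y+t)\le\xi^*(y)+t$ for $t\ge0$.

The sets $\{f\ge f^*(x)\}$ and $\{\xi\ge\xi^*(y)\}$ have measures at least $\Phi(-x)$ and $\Phi(-y)$. By (A.10), their distance is at least $t=2\sqrt{f^*(x)\xi^*(y)}$. If $t>0$, isoperimetry gives $\Phi(t-x)\le\Phi(y)$. Therefore

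$$
f^*(x)\,\xi^*(y)\le\Big(\frac{x+y}2\Big)_+^2\quad\text{for all }x,y .
$$

**Step 2 (Prékopa–Leindler).** Fix $b\ge0$. Since $\phi(x)\phi(y)\le\phi(\frac{x+y}2)^2$, the inequality applies to

$$
f_1(x)=f^*(x)\phi(x),\qquad f_2(y)=\xi^*(y-2b)\phi(y),\qquad f_3(t)=(t-b)_+\phi(t).
$$

It gives

$$
\mathbb Ef(g)\cdot\mathbb E\xi^*(\zeta-2b)\le L(b)^2. \tag{A.11}
$$

Taking $b=0$ proves the lemma when $\mathbb Ef(g)\ge L(0)$. The case $\mathbb Ef(g)=0$ is trivial.

**Step 3 (Removing the shift).** In the remaining case, $\mathbb Ef(g)=L(b)$ for some $b>0$. Put $\Delta(y)=\xi^*(y)-(y+b)_+$. Then (A.11) says that

$$
\int\Delta(y)\,\phi(y+2b)\,dy\le0 .
$$

The function $\Delta$ is nonnegative on $(-\infty,-b]$ and, by Step 1, nonincreasing on $[-b,\infty)$. If it is nonnegative everywhere, it vanishes almost everywhere. Otherwise it changes sign once, from nonnegative to nonpositive, at some $y_0$. The ratio $w(y)=\phi(y)/\phi(y+2b)$ is increasing, so

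$$
\int\Delta(y)\phi(y)\,dy\le w(y_0)\int\Delta(y)\phi(y+2b)\,dy\le0 .
$$

In both cases $\mathbb E\xi(g)\le\mathbb E(\zeta+b)_+=L(-b)$, as required. The equality case is a direct calculation. ∎

*Proof of Proposition 2.* Write $z-\Pi z=\sum_{j\in S}\lambda_j(z)u_j$ and $\xi_j(z)=s_j-u_j'\Pi z$. These functions are nonnegative and Lipschitz, $\xi_j$ is 1-Lipschitz, and $\lambda_j(z)\xi_j(z)=0$. Hence

$$
\sum_{j\in S}\big\{\lambda_j(z)\xi_j(\tilde z)+\lambda_j(\tilde z)\xi_j(z)\big\}
=\big\langle(z-\Pi z)-(\tilde z-\Pi\tilde z),\ \Pi z-\Pi\tilde z\big\rangle\le\tfrac14\|z-\tilde z\|^2,
$$

where we used $\langle x,y\rangle\le\|x+y\|^2/4$. Every term on the left is nonnegative, so each pair $(\lambda_j,\xi_j)$ satisfies (A.10).

Put $x_j=\mathbb E\lambda_j(g)$ and $\bar x=K^{-1}\sum_{j\in S}x_j$. Let $R=-\mathbb E\Pi g=\sum_{j\in S}x_ju_j$. For $j\in S$ we have $u_j'R=\mathbb E\xi_j(g)-s_j\le\mathbb E\xi_j(g)$. Lemma A.5 and concavity of $F$ give

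$$
\|R\|^2=\sum_{j\in S}x_j\,u_j'R\le\sum_{j\in S}F(x_j)\le\min\Big\{\frac{|S|}{2\pi},\ KF(\bar x)\Big\}.
$$

This proves the first bound.

Let $w$ be the unit vector pointing to the point of the convex hull of $u_1,\dots,u_K$ nearest the origin. Then $u_j'w\ge1/\gamma$ for all $j\in\mathcal J$, so

$$
w'R\ge K\bar x/\gamma. \tag{A.12}
$$

Both $u_j'w$ and $w'R$ are nonnegative. Therefore

$$
-u_j'R\le\|R-(w'R)w\|\le\big\{KF(\bar x)-K^2\bar x^2/\gamma^2\big\}^{1/2}\le\kappa^*. \qquad ∎
$$

### A.4 Proofs of Proposition 3 and Corollary 1

The band exceeds $\theta_0$ only if $\theta_0$ is rejected, so it suffices to bound the probability of that event.

**Part 1.** Fix $y_0>0$ and put $y=\sqrt{2\log K}+y_0$. Let

$$
S=\{j:s_j\le\kappa^*+y+1\},
$$

and let $\Pi$ be the projection onto $\mathcal C_S(\theta_0)$. Each function $u_j'\Pi$ is 1-Lipschitz. By Proposition 2, concentration, and a union bound, with probability at least $1-2e^{-y_0^2/2}$,

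$$
u_j'g\ge-y\quad\text{and}\quad u_j'\Pi g\le\kappa^*+y\qquad\text{for all }j. \tag{A.13}
$$

Work on this event and that of Lemma A.2.

If $S$ is empty, then $\Pi g=g$ and $\tilde g\in\mathcal C_{\mathcal J}(\theta_0)$. The statistic is zero, and the test does not reject.

Otherwise, each $j\in S$ has $t_j(\theta_0)\ge-(\kappa^*+2y+1)-o(1)>-\kappa$. So $S\subseteq I(\theta_0)$. The second part of (A.13) shows that $\Pi g\in\mathcal C_{\mathcal J}(\theta_0)$. Hence

$$
\operatorname{dist}(g,\mathcal C_{\mathcal J}(\theta_0))=\operatorname{dist}(g,\mathcal C_S(\theta_0))\le d_S(g).
$$

Rejection therefore implies $d_S^2(g)>q_{\alpha+e_N}(S)-2e_N$. By Lemma A.3, the limit superior of the rejection probability is at most $\alpha+2e^{-y_0^2/2}$. Let $y_0\to\infty$.

**Part 2.** Let $m_j(X)$ be the conditional mean outcome under $G_j$, and let $m^*(X)\ge m_j(X)$ be its value under the unrestricted optimum. The residual terms of the scores of two policies have nonnegative covariance. With $C$ denoting constants that do not depend on $N$,

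$$
\Sigma_{ij}\ge\mathrm{Cov}(m_i,m_j)\ge-\tfrac14\mathbb E(m_i-m_j)^2\ge-C\,\mathbb E\big[(m^*-m_i)+(m^*-m_j)\big].
$$

Since $\mathbb E(m^*-m_j)=\theta_0-W_j$, we get $u_i'u_j\ge-C(s_i+s_j)/\sqrt N$.

Now take $S=\{j:s_j\le y+1\}$. By (2.3), $\gamma(\Sigma)$ is bounded. So (A.12) and $\|R\|\le\sqrt K$ give $\sum_{i\in S}x_i\le C\sqrt K$. For $j\notin S$ we have $s_j>s_i$ for every $i\in S$, and hence

$$
u_j'\mathbb E\Pi g=-\sum_{i\in S}x_i\,u_i'u_j\le Cs_j\sqrt{K/N}.
$$

Because $(y+1)\sqrt{K/N}\to0$, eventually $u_j'\mathbb E\Pi g+y<s_j$ for all $j\notin S$. Concentration again gives $\Pi g\in\mathcal C_{\mathcal J}(\theta_0)$, and the rest of Part 1 applies with $\kappa^*$ replaced by zero. ∎

**Corollary 1.** Monotonicity in $\gamma$ and (2.4) show that $\kappa^*/\sqrt{\log K}\to\infty$ when $K$ and $\gamma$ diverge. The two claims follow from Proposition 3(1) and Proposition 1. The special case uses $\kappa^*(K,\infty)=\sqrt{K/(2\pi)}$. ∎

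## Appendix B. Proof of Proposition 4

We use the following consequence of the majorizing measure theorem (Talagrand, 1987; see Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Let $\mathcal T\subset\mathbf R^K$ be bounded and contain zero. Let $(\Xi_p)_{p\in\mathcal T}$ be a centered process with continuous paths and $\Xi_0=0$, such that

$$
P\big(|\Xi_p-\Xi_{\tilde p}|>t\|p-\tilde p\|\big)\le2e^{-t^2/2}\quad\text{for all }t>0 .
$$

Then for an absolute constant $C$ and every $y\ge0$, with probability at least $1-2e^{-y^2}$,

$$
\sup_{p\in\mathcal T}|\Xi_p|\le C\Big\{\mathbb E\sup_{p\in\mathcal T}p'g+y\operatorname{diam}(\mathcal T)\Big\}. \tag{B.1}
$$

### B.1 Validity

**Step 1 (Nearly optimal policies are retained).** Let $S=\{j:s_j\le\kappa/2\}$ and take $C_0\ge8$. Then $\max_j|u_j'g|\le\kappa/4$ with high probability. By Lemma A.2, $S\subseteq I(\theta_0)$ with high probability. If $S$ is empty, all statistics at $\theta_0$ vanish with high probability. For nonempty $S$, it suffices to prove

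$$
P\big(T_I(\theta_0)>\widehat c(I)\text{ for some }I\supseteq S\big)\le\alpha+o(1), \tag{B.2}
$$

since this covers both $I=I(\theta_0)$ and $I=\mathcal J$.

**Step 2 (The value of hedging).** Let $\Pi$ be the projection onto the cone $\mathcal K_S$. For $p\in\mathbf R^K$, define

$$
R_p(z)=\tfrac12\|\Pi z\|^2-\tfrac12\|\Pi(z-p)\|^2 .
$$

Because $\mathcal K_S$ is a cone,

$$
\min_{x\in\mathcal K_S}\big\{\tfrac12\|z-x\|^2+p'x\big\}=\tfrac12\|z\|^2-\tfrac12\|\Pi(z-p)\|^2=\tfrac12d_S^2(z)+R_p(z).
$$

Put $p(\lambda)=\sum_j\lambda_ju_j$. For $I\supseteq S$ and $t\ge0$, let $\mathcal D_I(t)=\{x\in\mathcal K_S:u_j'x\le t,\ j\in I\setminus S\}$. Dualizing only the constraints in $I\setminus S$ gives

$$
\operatorname{dist}^2(z,\mathcal D_I(t))=d_S^2(z)+2\max_{\lambda\in\mathbf R_+^{I\setminus S}}\big\{R_{p(\lambda)}(z)-t\|\lambda\|_1\big\}. \tag{B.3}
$$

Note that $\mathcal D_I(0)=\mathcal K_I$ and $\mathcal D_I(\kappa/2)\subseteq\mathcal C_I(\theta_0)$.

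**Step 3 (Uniform concentration).** The gradient of $R_p-R_{\tilde p}$ is $\Pi(z-\tilde p)-\Pi(z-p)$, whose norm is at most $\|p-\tilde p\|$. By concentration, $\Xi_p=R_p(g)-\mathbb ER_p(g)$ satisfies the conditions for (B.1).

The set $\{p(\lambda):\lambda\ge0,\ \|\lambda\|_1\le t\}$ has diameter at most $2t$. Its expected Gaussian supremum is at most $t\sqrt{2\log(K+1)}$. On this set, therefore,

$$
\sup|\Xi_p|\le C_2\,t\,(\sqrt{\log K}+y)
$$

with probability at least $1-2e^{-y^2}$, where $C_2$ is absolute. Choose $C_0\ge16C_2$ and $y=\kappa/(16C_2)$. The bound is then at most $t\kappa/8$.

Apply it to $t=2^i\kappa^{-2}$ for $0\le i\le\lceil\log_2(K\kappa^2)\rceil$. There are $O(\kappa^2)$ such values, so the total failure probability vanishes. Markov's inequality gives $\|g\|^2\le\kappa K$ with high probability. Hence, outside an event of probability $e_N'\to0$,

$$
\|g\|^2\le\kappa K,\qquad
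|\Xi_{p(\lambda)}|\le\frac\kappa4\|\lambda\|_1+\frac1{8\kappa}\quad\text{for all }\lambda\ge0\text{ with }\|\lambda\|_1\le K. \tag{B.4}
$$

**Step 4 (Cancellation).** Define the nonrandom numbers

$$
V_I=\max\Big\{\mathbb ER_{p(\lambda)}(g)-\frac\kappa4\|\lambda\|_1:\ \lambda\in\mathbf R_+^{I\setminus S},\ \|\lambda\|_1\le K\Big\}.
$$

On (B.4) we have $R_p(g)\le\kappa K/2$ for every $p$. So when $t=\kappa/2$, the maximum in (B.3) may be restricted to $\|\lambda\|_1\le K$. Using (B.3) with $t=\kappa/2$ and with $t=0$, we obtain, for all $I\supseteq S$ at once,

$$
\operatorname{dist}^2(g,\mathcal C_I(\theta_0))\le d_S^2(g)+2V_I+\frac1{4\kappa},
\qquad
d_I^2(g)\ge d_S^2(g)+2V_I-\frac1{4\kappa}.
$$

The second inequality implies

$$
q_{\alpha+e_N}(I)\ge q_{\alpha+e_N+e_N'}(S)+2V_I-\frac1{4\kappa}.
$$

The term $2V_I$ cancels when the statistic is compared with its critical value. By Lemma A.2, up to an event of vanishing probability, rejection for any $I\supseteq S$ implies

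$$
d_S^2(g)>q_{\alpha+e_N+e_N'}(S)-2e_N-\frac1{2\kappa}.
$$

This event does not depend on $I$, and Lemma A.3 gives (B.2). ∎

### B.2 Necessity of the logarithmic order

Modify Section 3.1 by taking $X_1,\dots,X_K$ to be independent uniform signs, $G_j=\{X_j=1\}$ for all $j$, and $\sigma=0$. Then $W=0$, $\theta_0=0$, and $\Sigma=I_K$. Lemma A.1 applies with $B=\sqrt K$.

Here $d_I^2(g)=\sum_{j\in I}(g_j)_+^2$. By Chebyshev's inequality, $q_{\alpha/2}(I)\le|I|/2+O(\sqrt K)$, uniformly in $I$. Every $j\notin I(0)$ has $\tilde g_j<0$, so

$$
\sum_{j\notin I(0)}(g_j)_+^2\le\|\tilde g-g\|^2 .
$$

Lemma A.2 then gives $T_{I(0)}(0)=K/2+O_p(\sqrt K)$.

Write $\theta=-\tau/\sqrt N$ with $\tau\ge0$. The statistic $T_{I(\theta)}(\theta)$ is nondecreasing in $\tau$.

For $\tau\le2$, with high probability every $j$ with $g_j\le-\kappa-3$ is discarded. The number of these indices is $(1+o_p(1))K\bar\Phi(\kappa+3)$. This is of larger order than $\sqrt K$, because $\bar\Phi(\kappa+3)\ge K^{-(1-\varepsilon)^2/2-o(1)}$. So all such $\theta$ are rejected with high probability.

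For $\tau\ge2$, with high probability every $j$ with $g_j>0$ is retained. Each contributes at least $4$ to the squared distance. The statistic is then at least $(2-o_p(1))K$, while every critical value is at most $K/2+O(\sqrt K)$.

Thus every $\theta\le0$ is rejected with high probability. As at the end of Section A.2, rejection extends slightly above zero, so $\widehat{LCB}_{\rm del}>\theta_0$ with high probability. ∎
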